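# A Short Proof of the Oracle Property for High Dimensional Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2015) showed that the SCAD-penalized spline estimator of a single-index model has the "oracle" property when the data are strongly mixing and the number of index parameters diverges. That proof relies on uniform convergence of three derivatives of the profile criterion over the whole parameter space. We give an elementary proof based on one local estimate. When the fitted spline is centered at a least favorable path, Taylor's formula and a variance bound show that the profile score is linear up to $o_P(n^{-1/2})$. Existence, sparsity and asymptotic normality then follow as in linear regression. The ranges of the dimension, the number of knots and the tuning parameter are unchanged, and the convergence rate is sharper.

**Index words:** B-spline, diverging parameters, least favorable path, oracle property, SCAD, strong mixing

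## 1 Introduction

A single-index model relates a response to many predictors through an unknown function of one linear combination of them. When few predictors matter, one would like to identify them and to estimate their coefficients as accurately as if they were known in advance. For parametric models, [5] obtained this oracle property with the smoothly clipped absolute deviation (SCAD) penalty, and [6] allowed the dimension to grow. [17] treated partially linear models with splines. For single-index models, [16] studied the unpenalized spline estimator under strong mixing in fixed dimension.

The main theorem of the dissertation [14] is its Theorem 2.2, which builds on its Theorem 2.1 and was published in [15]. It gives the oracle property for the penalized spline estimator with mixing data and a diverging dimension. The proof expands the profile criterion to third order. It needs uniform rates for the fitted spline, for its derivatives, and for three derivatives of the criterion (Lemmas 2.3 and 2.4 of [14]). For these, the reader is referred to the fixed-dimensional analysis in [16].

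Related results concern other estimators and independent data. [1] derived finite sample expansions for a sieve profile estimator. [9] analyzed smoothing splines in fixed dimension by empirical process theory. [18] and [2] studied high dimensional penalized estimators based on the quantile loss and on local linear smoothing, respectively. We know of no other proof of the theorem of [14].

In this article, we differentiate the profile criterion only once, and only near the true parameter. The resulting expansion rests on a variance bound for a few sample averages that do not depend on the parameter. Hence no covering numbers, exponential inequalities or derivatives of projection matrices appear. Beyond elementary probability, we quote only a covariance inequality and the classical error bound for spline approximation.

The ingredients have known origins. Least favorable paths come from [13] and [11], and [9] used them for single-index models. The centered gradient $W$ below appears in [8]. Second moment control of a series Gram matrix is as in [12]. The sparsity argument is that of [5] and [6], and [10] also controls local minimizers by differentiating toward the true parameter. Our contribution is the short derivation of the score expansion in Lemma 3.

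Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 lists the assumptions, compares them with those of [14], and gives the proofs. Section 5 concludes.

## 2 Methodologies

### 2.1 Single-Index Model

For each $n$, we observe $n$ consecutive terms of a strictly stationary process satisfying

$$Y_i=m(X_i^T\theta_0)+\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\qquad E(\varepsilon_i^2|X_i)=\sigma_0^2 .$$

Here $X_i\in\mathbb R^d$, $d=d_n$, and $\theta_0\in\Theta_c=\{\theta:\|\theta\|=1,\ \theta_1\ge c\}$ for a fixed $c\in(0,1)$. Exactly the first $s_n$ coordinates of $\theta_0$ are nonzero.

The free parameter is $\theta^*=(\theta_2,\dots,\theta_d)^T$, with $\theta_1=(1-\|\theta^*\|^2)^{1/2}$. Subscripts $(1)$ and $(2)$ denote the blocks $2\le j\le s_n$ and $j>s_n$. We write $(X,Y,\varepsilon)$ for a generic observation, and from now on $X_j$ denotes the $j$-th coordinate of $X$. The sample average is $P_n$, and $\|F\|_n^2=P_nF^2$. For any array, $\|\cdot\|$ is the Euclidean norm of its entries.

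### 2.2 Estimation and Variable Selection

Divide $[a,b]$ into $N+1$ cells of width $w=(b-a)/(N+1)$. Let $\Gamma$ be the space of $C^{r-2}$ functions that are polynomials of degree less than $r$ on each cell. The two end polynomials are continued beyond $[a,b]$. Define

$$\hat m_\theta=\arg\min_{g\in\Gamma}\|Y-g(X^T\theta)\|_n,\qquad \hat R(\theta^*)=\tfrac12\|Y-\hat m_\theta(X^T\theta)\|_n^2,$$

$$\hat Q(\theta^*)=\hat R(\theta^*)+\sum_{j=2}^d p_{\lambda_n}(|\theta_j|).$$

As in the proofs of [14], the leading coordinate is the unpenalized one. The penalty used in [14] is SCAD: for a fixed $a_0>2$,

$$p_\lambda(0)=0,\qquad p_\lambda'(x)=\min\{\lambda,\ (a_0\lambda-x)_+/(a_0-1)\},\quad x>0 .$$

## 3 Main Results

Let $U=X^T\theta_0$ and $V=(X_j-\theta_{0,j}\theta_{0,1}^{-1}X_1)_{j=2}^d$, and put

$$W=m'(U)\{V-E(V|U)\},\qquad \mathbf H=E(WW^T),\qquad Z=P_n(\varepsilon W).$$

Let $\mathbf H_{11}$ be the $(1),(1)$ block of $\mathbf H$. Let $\mathbf\Psi$ be the sum, over all integer lags, of the autocovariance matrices of $\varepsilon W_{(1)}$. Remark 4 checks that these are the matrices of [14]. Further, define

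$$b_n=\{p'_{\lambda_n}(|\theta_{0,j}|)\operatorname{sgn}\theta_{0,j}\}_{j=2}^{s_n},\qquad \mathbf\Sigma_{\lambda_n}=\operatorname{diag}\{p''_{\lambda_n}(|\theta_{0,j}|)\}_{j=2}^{s_n},$$

$$a_n=\max_j|b_{n,j}|,\qquad \alpha_n=d^{1/2}n^{-1/2}N^{3/2}\log n .$$

The assumptions are listed in Section 4.1. For SCAD, the penalty conditions (Q1) and (Q2) hold automatically.

**Theorem 1.** *(Existence.) Under (C1)–(C6) and (Q1), with probability tending to one $\hat Q$ has a local minimizer $\hat\theta^*$, which satisfies*

$$\|\hat\theta^*-\theta_0^*\|=O_P\{(d\log n/n)^{1/2}+\|b_n\|\}.$$

**Theorem 2.** *(Oracle property.) Assume (C1)–(C6), (Q1), (Q2) and $d^{-1/2}n^{1/2}N^{-3/2}\lambda_n\to\infty$. Let $\hat\theta^*$ be any local minimizer of $\hat Q$ with $\|\hat\theta^*-\theta_0^*\|=O_P(\alpha_n)$, for example that of Theorem 1.*

1. *(Sparsity.) $P(\hat\theta^*_{(2)}=0)\to1$.*

2. *(Linear representation.) With the remainder measured in Euclidean norm,*
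$$\hat\theta^*_{(1)}-\theta^*_{0(1)}=(\mathbf H_{11}+\mathbf\Sigma_{\lambda_n})^{-1}(Z_{(1)}-b_n)+o_P(n^{-1/2}).$$

3. *(Asymptotic normality.) Assume also (C7). Let $\mathbf A_n$ be $q\times(s_n-1)$ matrices with $\mathbf A_n\mathbf A_n^T\to\mathbf\Sigma_A$, and let $\mathbf\Omega=(\mathbf H_{11}+\mathbf\Sigma_{\lambda_n})^{-1}\mathbf\Psi(\mathbf H_{11}+\mathbf\Sigma_{\lambda_n})^{-1}$. Then, in distribution,*
$$\sqrt n\,\mathbf A_n\mathbf\Omega^{-1/2}\{\hat\theta^*_{(1)}-\theta^*_{0(1)}+(\mathbf H_{11}+\mathbf\Sigma_{\lambda_n})^{-1}b_n\}\to N(0,\mathbf\Sigma_A).$$

**Remark 1.** Since $\|b_n\|\le d^{1/2}a_n$, Theorem 1 implies the rate $O_P(\alpha_n+d^{1/2}a_n)$ of Theorem 2.1 in [14]. For SCAD it improves that rate by the factor $N^{3/2}(\log n)^{1/2}$. Parts 1 and 3 of Theorem 2 are Theorem 2.2 in [14]. We need no restriction on $d_n$ beyond (C5).

## 4 Proof of Theorems

### 4.1 Assumptions

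The positive constants $c_0$ and $C$ do not depend on $n$. The value of $C$ may change from line to line.

**(C1)** $\theta_{0,1}\ge c+c_0$, and the eigenvalues of $\mathbf H$ lie in $[c_0,C]$.

**(C2)** $\max_j|X_j|\le C$, and $U$ takes values in $[a,b]$ with a density between $c_0$ and $C$.

**(C3)** The order $r\ge5$ is fixed. The link $m$ is bounded in $C^r[a,b]$, and the functions $E(X_j|U=\cdot)$ are uniformly bounded in $C^{r-1}[a,b]$.

**(C4)** The strong mixing coefficients of the observations satisfy $\alpha(k)\le Ce^{-c_0k}$.

**(C5)** $N^{1-r}=o(n^{-1/2})$, $\ d^5N^6\log^4n=o(n)$ and $d^3N^8\log^4n=o(n)$.

**(C6)** $\min_{j\le s_n}|\theta_{0,j}|/\lambda_n\to\infty$.

**(C7)** $E(|\varepsilon|^{2+\eta}|X)\le C$ for some fixed $\eta>0$, and the eigenvalues of $\mathbf\Psi$ are at least $c_0$.

Write $p=p_{\lambda_n}$. Only the following properties of the penalty are used.

**(Q1)** The function $p$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $0\le p'\le C\lambda_n$. On $(C\lambda_n,\infty)$, $p''$ exists and is $C$-Lipschitz. Also, $a_n=O(\alpha_n)$ and $\max_{2\le j\le s_n}|p''(|\theta_{0,j}|)|\to0$.

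**(Q2)** $p'\ge c_0\lambda_n$ on $(0,c_0\lambda_n]$, $\ \|b_n\|=O(\alpha_n)$ and $\|b_n\|=o(\lambda_n)$.

For SCAD, (C6) gives $b_n=0$ and $\mathbf\Sigma_{\lambda_n}=0$ for large $n$, so both conditions hold.

The next three remarks match these assumptions with (A1)–(A7) and (P1)–(P4) in Section 2.7.1 of [14]. They are not used in the proofs.

**Remark 2.** Conditions (C4), (C5) and (C6) are (A4), (A5) and (A7). Condition (C1) is the eigenvalue part of (A1), together with the requirement in (A6) that $\theta_0$ lie well inside the parameter set. The third derivative bound in (A6) is not needed.

In [14] the splines are defined on $[a,b]$, so the indices $X^T\theta$ are taken to lie there. With bounds read uniformly in $n$, (A2) and (A3) then give (C2) and (C3). Indeed, $X_j$ is a linear combination, with bounded coefficients, of the indices $X_1$ and $cX_1+(1-c^2)^{1/2}X_j$. The conditional mean of an index given $U=u$ is $\int yf(u,y)dy/\int f(u,y)dy$, where $f$ is the smooth joint density in (A2).

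That setting cannot be taken entirely literally. Two equal indices have no joint density. Moreover, confining every index to a fixed interval bounds $\|X\|$, and hence bounds $d$ for standardized predictors. The consequences (C2) and (C3) that we keep do allow $d\to\infty$. For example, let $U$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\zeta$ be a vector of independent random signs, independent of $U$. Then $X=U\theta_0+(\mathbf I-\theta_0\theta_0^T)\zeta$ satisfies (C1)–(C3) whenever $\theta_{0,1}\ge c+c_0$, $\|\theta_0\|_1$ is bounded, and $m$ is a fixed nonconstant smooth function.

**Remark 3.** Condition (C7) makes explicit two requirements that [14] uses without listing; its Theorem 2.2 cites (A1)–(A8), but only seven assumptions are printed. First, its lemmas are taken from [16], which assumes the moment bound with $\eta=1$. Finite variance and geometric mixing alone do not give a central limit theorem [7]. Second, standardizing by $\mathbf\Omega^{-1/2}$ requires a nonsingular $\mathbf\Psi$, and we take this uniformly in $n$. For independent data it follows from (C1), since then $\mathbf\Psi=\sigma_0^2\mathbf H_{11}$.

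For penalties other than SCAD, (Q1) and (Q2) ask more than (P1)–(P4), and some strengthening is necessary. The lasso with $\lambda_n=\alpha_n$ satisfies (P1)–(P4). Yet for fixed $s_n$, Lemma 3 and the first order conditions show that its sparsity requires $\|\mathbf H_{21}\mathbf H_{11}^{-1}\operatorname{sgn}\theta^*_{0(1)}\|_\infty\le1+o(1)$. This is the irrepresentable condition of [19], which is not assumed.

**Remark 4.** In [14], $\mathbf H$ and $\mathbf\Psi$ are defined through derivatives of $M_\theta=E\{m(U)|X^T\theta\}$. To identify them, fix $n$. Move $\theta$ from $\theta_0$ through an angle $\omega$ along a great circle, and let $v$ be the initial velocity of $\theta^*$. Then $X^T\theta=U\cos\omega+V^Tv\sin\omega$.

Put $k(u)=m'(u)E(V^Tv|U=u)$, and extend $m$ and $k$ smoothly beyond $[a,b]$. Taylor's formula gives

$$(m-\omega k)(X^T\theta)=m(U)+\omega W^Tv+O(\omega^2).$$

Conditioning on $X^T\theta$ leaves the left side unchanged. Therefore

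$$M_\theta=m(U)+\omega W^Tv-\omega E(W^Tv|X^T\theta)+O(\omega^2).$$

Under (A2), the pair $(U,V^Tv)$ has a density, and $W^Tv$ is a bounded function of this pair. Rotations act continuously on $L^1(\mathbb R^2)$, so $E|E(W^Tv|X^T\theta)|\to E|E(W^Tv|U)|=0$. By boundedness, the convergence also holds in $L^2$.

Thus $W$ is the derivative of $M_\theta$ with respect to $\theta^*$ at $\theta_0^*$, whose coordinates [14] writes as $\dot m_j-\theta_{0,j}\theta_{0,1}^{-1}\dot m_1$. It follows that $\mathbf H$ is the Hessian of the population criterion $\frac12E\{M_\theta-m(U)\}^2+\frac12\sigma_0^2$.

### 4.2 Preliminary Results

We quote two classical facts.

**Covariance inequality** [3]. If $\xi$ and $\zeta$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, and $2<k\le\infty$, then $|\operatorname{Cov}(\xi,\zeta)|\le C\alpha^{1-2/k}\|\xi\|_{L^k}\|\zeta\|_{L^k}$.

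**Spline approximation** [4]. If $F\in C^k[a,b]$ and $4\le k\le r$, then some $g\in\Gamma$ satisfies $\sup_{[a,b]}|F^{(l)}-g^{(l)}|\le CN^{l-k}\sup|F^{(k)}|$ for $l=0,1,2,3$.

Assume (C1)–(C5) throughout this subsection. Put $\nu=(\log n/n)^{1/2}$, and let $\rho$ be any deterministic sequence with $\alpha_n\le\rho=O(\sqrt d\,\alpha_n)$. Then

$$\sqrt d(d+N)\alpha_n^2=o(n^{-1/2}),\qquad \sqrt d(d+N)\rho\to0,\qquad dN^2\rho\to0,\qquad \sqrt dN\nu\le\rho. \tag{1}$$

The first relation restates the last two parts of (C5), and it implies the second. Multiplying those two parts gives $d^4N^7\log^4n=o(n)$, which implies the third. The fourth follows from $\rho\ge\alpha_n$.

For $\theta^*=\theta_0^*+t$ with $\|t\|\le\rho$, write $U_t=X^T\theta$ and $V_t=\nabla_tU_t=(X_j-\theta_j\theta_1^{-1}X_1)_{j=2}^d$. By (C1) and (C2), the partial derivatives of $U_t$ of orders one to three are bounded by $C$. Also,

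$$\|\theta-\theta_0\|\le C\rho,\qquad |U_t-U|\le C\sqrt d\,\rho=o(w).$$

We write $A\lesssim B$ if $A\le O_P(1)B$ with a single $O_P(1)$ factor for all $\|t\|\le\rho$ and for all coordinates, points and functions under consideration.

**Lemma 1.** *Let $\xi=1$ or $\xi=\varepsilon$. Let $G$ be an array of $k$ nonrandom functions of $X$, each bounded by $K$, where $G$, $k$ and $K$ may depend on $n$. Then $\|P_n(\xi G)-E(\xi G)\|=O_P(K\sqrt k\,\nu)$.*

*Proof.* Let $\bar\xi=\xi1(|\xi|\le n)$. Since $E|\xi-\bar\xi|\le E\xi^2/n$, replacing $\xi$ by $\bar\xi$ costs $O_P(K\sqrt k/n)$. The lag $l$ autocovariance of an entry of $\bar\xi G$ is at most $CK^2\min\{1,n^2\alpha(l)\}$ in absolute value. By (C4), these bounds sum to $O(K^2\log n)$. Hence each entry of $P_n(\bar\xi G)$ has variance $O(K^2\nu^2)$. Add the variances and apply Markov's inequality. ∎

Let $\mathcal P\supset\Gamma$ be the space of all piecewise polynomials of degree less than $r$ on the same cells, with no continuity imposed. Derivatives are taken cell by cell. Put $\|g\|_2^2=Eg(U)^2$.

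All norms on polynomials of degree less than $r$ are equivalent. Rescaling each cell $I$ and using (C2), we obtain

$$\|g'\|_2\le CN\|g\|_2,\qquad \sup_Ig^2\le CN\,E\{g(U)^21(U\in I)\},\qquad g\in\mathcal P. \tag{2}$$

Here the two end cells may be extended outward by $w$. In particular, an orthonormal basis $B=(B_l)$ of $\mathcal P$ has $O(N)$ elements, and $|B_l(U)|\le C\sqrt N$.

**Lemma 2.** *Put $X_0=1$.*

*(i) If $g\in\mathcal P$ and $|\tilde U_i-U_i|\le w$ for all $i$, then $\|g(\tilde U)\|_n\lesssim\|g\|_2$.*

*(ii) If $g\in\Gamma$, then $\|g(U_t)-g(U)\|_n\lesssim\sqrt dN\rho\|g\|_2$. With probability tending to one, $\|g(U_t)\|_n\ge\|g\|_2/2$ for all $g\in\Gamma$ and $\|t\|\le\rho$.*

*(iii) If $g\in\mathcal P\cap C^2$ and $0\le j\le d$, then $|P_n\{\varepsilon X_jg(U_t)\}|\lesssim\rho\|g\|_2$.*

*Proof.* Lemma 1 gives $\|P_n\{B(U)B(U)^T\}-\mathbf I\|=O_P(N^2\nu)=o_P(1)$. Hence $\|g(U)\|_n=\{1+o_P(1)\}\|g\|_2$ uniformly on $\mathcal P$. Applied to indicators of cells, this shows that each cell contains $\lesssim n/N$ of the $U_i$, and therefore $\lesssim n/N$ of the $\tilde U_i$. Summing the second bound in (2) over the cells proves (i).

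The first claim in (ii) follows from the mean value theorem, (i) and (2). The second follows because $\sqrt dN\rho\to0$.

For (iii), write

$$g(U_t)=g(U)+g'(U)X^T(\theta-\theta_0)+\tfrac12g''(\tilde U)(U_t-U)^2,$$

with $\tilde U$ between $U$ and $U_t$. By Lemma 1, the arrays $[P_n\{\varepsilon X_jB_l(U)\}]_{j,l}$ and $[P_n\{\varepsilon X_jX_kB_l(U)\}]_{j,k,l}$ have norms $O_P(\sqrt dN\nu)$ and $O_P(dN\nu)$. Expand $g$ and $g'$ in the basis $B$, and apply (i) to $g''$. The Cauchy–Schwarz inequality, (2) and (1) give

$$|P_n\{\varepsilon X_jg(U_t)\}|\lesssim(\sqrt dN\nu+dN^2\nu\rho+dN^2\rho^2)\|g\|_2\lesssim\rho\|g\|_2.\qquad∎$$

The next lemma is the main step.

**Lemma 3.** *With probability tending to one, $\hat R(\theta_0^*+t)$ is continuously differentiable on a neighborhood of $\{\|t\|\le\rho\}$. Moreover,*

$$E_n:=\sup_{\|t\|\le\rho}\|\nabla\hat R(\theta_0^*+t)+Z-\mathbf Ht\|=O_P(\tau_n),\qquad \tau_n=\sqrt d(d+N)\rho^2+N^{1-r}.$$

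*Proof.* By (1) and (C5), $\tau_n=o(\rho)$. Lemma 1 gives $\|P_n(WW^T)-\mathbf H\|=O_P(d\nu)=o_P(1)$. So for all vectors $v$ and all variables $F$,

$$\|W^Tv\|_n\lesssim\|v\|,\qquad\text{and by duality}\qquad\|P_n(WF)\|\lesssim\|F\|_n. \tag{3}$$

*Step 1: the least favorable path.* Let $g_0\in\Gamma$ and $\phi_j\in\Gamma$ be the spline approximations of $m$ and of $m'(\cdot)E(V_j|U=\cdot)$, with $k=r$ and $k=r-1$ respectively. These splines and their first three derivatives are bounded by $C$ on $[a,b]$. Since the end pieces are polynomials, the same holds on $[a-w,b+w]$. Put $\phi=(\phi_j)_{j=2}^d$ and

$$\mu(t)=g_0(U_t)-t^T\phi(U_t).$$

Since $\|t\|_1\le\sqrt d\rho\to0$, all partial derivatives of $\mu$ up to order three are bounded by $C$. We have $\mu(0)=m(U)+O(N^{-r})$ and, in each coordinate,

$$\nabla\mu(0)=g_0'(U)V-\phi(U)=W+O(N^{1-r}).$$

Taylor's formula therefore gives

$$|\mu(t)-m(U)-W^Tt|\le C(d\rho^2+N^{1-r})\le C\tau_n. \tag{4}$$

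*Step 2: the fitted spline stays near the path.* On the event in Lemma 2(ii), the spline Gram matrix is invertible for all $\|t\|\le\rho$. Hence $\hat m_\theta$ is unique and its coefficients are $C^1$ in $t$. Write

$$\hat m_\theta=g_0-t^T\phi+f,\qquad e=Y-\hat m_\theta(U_t)=Y-\mu(t)-f(U_t),$$

where $f\in\Gamma$ depends on $t$. The normal equations say that $P_n\{e\,g(U_t)\}=0$ for every $g\in\Gamma$. Take $g=f$ and use Lemma 2, (3) and (4):

$$\tfrac14\|f\|_2^2\le\|f(U_t)\|_n^2=P_n\{\varepsilon f(U_t)\}+P_n[\{m(U)-\mu(t)\}f(U_t)]\lesssim\rho\|f\|_2 .$$

Thus

$$\|f\|_2\lesssim\rho,\qquad\|f'\|_2\lesssim N\rho. \tag{5}$$

*Step 3: the score.* By the normal equations, the derivative of $\hat R$ through the spline coefficients vanishes, and also $P_n\{e\,\phi(U_t)\}=0$. Hence

$$-\nabla\hat R(\theta_0^*+t)=P_n[e\{\hat m_\theta'(U_t)V_t-\phi(U_t)\}]=P_n\{(\varepsilon-D)(W+\Delta)\},$$

where

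$$D=\mu(t)+f(U_t)-m(U),\qquad\Delta=\nabla\mu(t)-W+f'(U_t)V_t .$$

By (4), (5) and Lemma 2(ii), we can write $D=W^Tt+f(U)+F$ with $\|F\|_n\lesssim\tau_n$. One of the four products is $P_n(\varepsilon W)=Z$. We bound the other three.

(a) We have
$$P_n(DW)-\mathbf Ht=\{P_n(WW^T)-\mathbf H\}t+P_n\{Wf(U)\}+P_n(WF).$$
Since $E(W|U)=0$, Lemma 1 gives $\|P_n\{WB(U)^T\}\|=O_P(\sqrt dN\nu)$. By (5) and (3), the three terms have norms $\lesssim d\nu\rho$, $\sqrt dN\nu\rho$ and $\tau_n$.

(b) Taylor's formula gives
$$\Delta=\{\nabla\mu(0)-W\}+\nabla^2\mu(0)t+O(d\rho^2)+f'(U_t)V_t,$$
where the $O$ term is coordinatewise. Multiply by $\varepsilon$ and average. Use Lemma 1 for the first two terms, $P_n|\varepsilon|=O_P(1)$ for the third, and Lemma 2(iii) with $g=f'$ for the fourth. The last is allowed because $r\ge5$. The four norms are $\lesssim\sqrt d\,\nu N^{1-r}$, $d\nu\rho$, $d^{3/2}\rho^2$ and $\sqrt dN\rho^2$.

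(c) By (3), (5) and Lemma 2(i), we have $\|D\|_n\lesssim\rho$ and $\|\Delta_j\|_n\lesssim N^{1-r}+\sqrt d\rho+N\rho$. The Cauchy–Schwarz inequality gives $\|P_n(D\Delta)\|\lesssim\sqrt d(d+N)\rho^2$.

Since $\nu\le\rho$, each of these bounds is $O(\tau_n)$. ∎

The last lemma is a central limit theorem, proved by Bernstein's blocking method.

**Lemma 4.** *Assume also (C7). If $v=v_n$ is nonrandom, $\|v\|\le C$ and $v^T\mathbf\Psi v\to\sigma^2$, then $\sqrt n\,v^TZ_{(1)}\to N(0,\sigma^2)$ in distribution.*

*Proof.* The variable $\xi=\varepsilon v^TW_{(1)}$ is centered, and $E\xi^2\le C$. Since $|v^TW_{(1)}|\le C\sqrt d$, we also have $E|\xi|^{2+\eta}\le Cd^{\eta/2}$. So its autocovariances satisfy $|\gamma_l|\le C\min\{1,d\,\alpha(l)^{\eta/(2+\eta)}\}$, which gives

$$\sum_{l\ge0}|\gamma_l|=O(\log n),\qquad\sum_{l\ge0}l|\gamma_l|=O(\log^2n).$$

Split the sample into alternating blocks of lengths $L=\lceil\log^4n\rceil$ and $\ell=\lceil\log^2n\rceil$. The short blocks and the final incomplete block contain $O(n/\log^2n)$ terms. Their sum has variance $O(n/\log n)$ and is negligible.

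Apply the covariance inequality repeatedly, with $k=\infty$. It shows that replacing the long blocks by independent copies changes the characteristic function of their sum by at most $Cn\alpha(\ell)\to0$. There are $\{1+o(1)\}n/L$ long blocks, each with variance $Lv^T\mathbf\Psi v+O(\log^2n)$. After scaling by $n^{-1/2}$, their absolute moments of order $2+\eta$ sum to at most $CL^{1+\eta}(d/n)^{\eta/2}\to0$. Lyapunov's theorem completes the proof. ∎

### 4.3 Proof of Theorem 1

Fix $K\ge\max(1,4/c_0)$ and take $\rho=K(\alpha_n+\|b_n\|)$. This is allowed because $\|b_n\|\le\sqrt d\,a_n=O(\sqrt d\,\alpha_n)$. By Lemmas 1 and 3 and (1),

$$\|Z\|=O_P(\sqrt d\,\nu),\qquad E_n=o_P(n^{-1/2}+\|b_n\|). \tag{6}$$

Let $2\le j\le s_n$ and $\theta_j=\theta_{0,j}+t_j\ne0$, with $|t_j|\le\rho$. If $|t_j|\le|\theta_{0,j}|/2$, then (C6) and (Q1) give

$$p'(|\theta_j|)\operatorname{sgn}\theta_j=b_{n,j}+p''(|\theta_{0,j}|)t_j+O(t_j^2). \tag{7}$$

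Otherwise, $p'(|\theta_j|)\le C\lambda_n=o(1)|t_j|$ by (C6). In both cases $p'(|\theta_j|)\le|b_{n,j}|+o(1)|t_j|$, uniformly in $j$ and $t_j$.

Now follow a ray $t=xv$, with $\|v\|=1$ and $0<x\le\rho$. The penalty terms with $j>s_n$ are nondecreasing in $x$. Hence, for all but finitely many $x$,

$$\frac{\partial}{\partial x}\hat Q(\theta_0^*+xv)\ge\{c_0-o(1)\}x-\|Z\|-E_n-\|b_n\|.$$

For large $n$, the right side is positive when

$$x>r_n:=2(\|Z\|+E_n+\|b_n\|)/c_0 .$$

By (6), $r_n=O_P(\sqrt d\,\nu+\|b_n\|)$, and $r_n<\rho$ with probability tending to one.

On this event, $\hat Q$ increases strictly along every ray from radius $r_n$ to radius $\rho$. Its minimum over the closed ball $\|t\|\le\rho$ is therefore attained within radius $r_n$, and is a local minimum. This proves the theorem. It also shows that *every* local minimizer with $\|t\|\le\rho$ satisfies $\|t\|\le r_n$. ∎

### 4.4 Proof of Sparsity

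Let $\hat t=\hat\theta^*-\theta_0^*$ be as in Theorem 2. Taking $K$ large makes $\liminf P(\|\hat t\|\le\rho)$ as close to one as we wish, so we may work on this event. By Section 4.3, $\|\hat t\|\le r_n$ with probability tending to one.

By (C5), $N^3/\log n\to\infty$. The condition on $\lambda_n$ therefore gives $\sqrt d\,\nu=o(\lambda_n)$, and with (Q2) we get $r_n=o_P(\lambda_n)$. Consequently,

$$\|\hat t\|=o_P(\lambda_n),\qquad\|\nabla\hat R(\hat\theta^*)\|\le\|Z\|+C\|\hat t\|+E_n=o_P(\lambda_n).$$

With probability tending to one, both quantities are less than $c_0\lambda_n$. Suppose that $\hat t_j\ne0$ for some $j>s_n$ on that event. Stationarity in coordinate $j$ and (Q2) give

$$c_0\lambda_n\le p'(|\hat t_j|)=|\partial_j\hat R(\hat\theta^*)|<c_0\lambda_n,$$

a contradiction. This proves part 1 of Theorem 2. ∎

### 4.5 Proof of Theorem 2

By (Q2), $\rho=O(\alpha_n)$. So Lemma 3 and (1) give $E_n=o_P(n^{-1/2})$ and $\|\hat t\|^2=o_P(n^{-1/2})$. Since $\|\hat t\|=o_P(\lambda_n)$, (C6) shows that (7) applies to all $2\le j\le s_n$ with probability tending to one. Together with $\hat t_{(2)}=0$, stationarity in these coordinates reads

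$$0=-Z_{(1)}+\mathbf H_{11}\hat t_{(1)}+b_n+\mathbf\Sigma_{\lambda_n}\hat t_{(1)}+o_P(n^{-1/2}).$$

For large $n$, the eigenvalues of $\mathbf H_{11}+\mathbf\Sigma_{\lambda_n}$ lie in $[c_0/2,2C]$. Solving for $\hat t_{(1)}$ proves part 2.

Under (C7), $\mathbf\Omega^{-1/2}$ has bounded operator norm. For fixed $u\in\mathbb R^q$, put

$$v=(\mathbf H_{11}+\mathbf\Sigma_{\lambda_n})^{-1}\mathbf\Omega^{-1/2}\mathbf A_n^Tu .$$

Then $\|v\|$ is bounded and $v^T\mathbf\Psi v=u^T\mathbf A_n\mathbf A_n^Tu\to u^T\mathbf\Sigma_Au$. By part 2, the inner product of $u$ with the statistic in part 3 equals $\sqrt n\,v^TZ_{(1)}+o_P(1)$. Lemma 4 and the Cramér–Wold device prove part 3. ∎

## 5 Conclusion

The oracle property for a diverging number of index parameters follows from one expansion of the profile score. Centering the spline at $g_0-t^T\phi$ replaces the index gradient by $W$, which is orthogonal to every function of the true index. The error in estimating the link then enters only at second order, where simple bounds suffice. Existence, sparsity and the linear representation need only a finite error variance. We have not treated the separate results for $p\gg n$ in Chapter 3 of [14].
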